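\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{mainA}{Regularity theorem}
\newtheorem*{mainB}{Sharpness theorem}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Rad}{\mathcal{R}}

\begin{document}

\title{Sharp Sobolev regularity of Lipschitz dual potentials in capacity constrained optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Korman, McCann and Seis proved that the dual of the capacity constrained transport problem has solutions $(u,v)$ in $L^1$, and asked whether these are differentiable, semiconcave, or of Sobolev class. We consider smooth, positive, strictly feasible data on bounded connected Lipschitz domains in $\R^d$, $d\ge3$, with a smooth non-degenerate cost. We construct such data, with quadratic cost, for which $u$ is neither differentiable nor semiconcave and lies in none of the spaces $W^{1+(d-2)/p,\,p}$, $2\le p<\infty$.

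This barrier is exact whenever one of the potentials is Lipschitz. That condition is automatic if the capacity is the source density times a function of the target, as it is in our example. Both potentials then belong to the Besov spaces $B^{1+(d-2)/p}_{p,\infty}$, $2\le p<\infty$. They thus have derivatives of every order below $d/2$ in $L^2$, and for $d\ge5$ their Hessians lie in weak $L^{d-2}$. The main tool is a Harnack inequality with additive error for Radon transforms of non-negative functions.
\end{abstract}

\section{Introduction}

The transportation problem of Monge and Kantorovich seeks the cheapest coupling of two probability densities $f(x)$ and $g(y)$. Its regularity theory starts from the dual problem, whose solutions can be written as envelopes of translates of the cost. For a smooth cost on compact domains they are therefore Lipschitz and semiconcave \cite{Villani}.

A capacity constraint $h\le\bar h$ on the density of the coupling destroys this envelope structure. Korman and McCann showed that, for non-degenerate costs, the constrained optimizer is unique and of the form $\bar h1_W$ \cite{KM15} \cite{KM13}. The corresponding duality theorem is due to Levin \cite[Theorem 4.6.14]{RR}, and Korman, McCann and Seis \cite{KMS} proved that the dual problem has solutions in $L^1$. They closed by asking whether, for better data, these solutions are differentiable, semiconcave, or in some Sobolev space. Here we construct a smooth problem which limits all such improvements of their theorem, and we prove a matching estimate for Lipschitz potentials. The critical number of derivatives grows with the dimension.

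To state the results, let $f$ and $g$ be probability densities on $X,Y\subset\R^d$. Let $\Gamma^{\bar h}(f,g)$ be the set of densities $0\le h\le\bar h$ on $X\times Y$ with these marginals. The primal problem is to maximize $\iint hs$ over this set, where the surplus $s$ is the negative of the cost. The dual problem is to minimize
\[
I(u,v):=\iint[s(x,y)+u(x)+v(y)]_+\,\bar h(x,y)\,dxdy-\int uf\,dx-\int vg\,dy
\]
over $L^1(X)\oplus L^1(Y)$, and its minimizers are called {\em potentials}. We make the following assumptions, in which smooth means $C^\infty$ on a neighbourhood of the set in question.
\begin{itemize}
\item[(A1)] $d\ge3$, and $X,Y$ are closures of bounded connected open subsets of $\R^d$ with Lipschitz boundary.
\item[(A2)] $f,g,\bar h$ are smooth and strictly positive, and $\Gamma^{\bar h/\eta}(f,g)\ne\emptyset$ for some $\eta>1$.
\item[(A3)] $s$ is smooth and $\det D^2_{xy}s\ne0$ on $X\times Y$.
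\end{itemize}
The quadratic cost corresponds to $s=x\cdot y$, after adding smooth functions to $u$ and $v$. By \cite[Theorem 4.2]{KMS} and a dilation, potentials exist under these assumptions, as does an optimal $h$. By \cite[Proposition 2.1]{KMS} and Levin's duality, $h\in\Gamma^{\bar h}(f,g)$ and $(u,v)$ are both optimal if and only if, almost everywhere,
\begin{equation}\label{slack}
s+u+v\ge0\ \text{ where }h>0,\qquad s+u+v\le0\ \text{ where }h<\bar h .
\end{equation}

We measure smoothness by differences of order $N:=d$. With $\Delta_zu(x)=u(x+z)-u(x)$, set
\[
\Omega_p(u,r):=\sup_{|z|\le r}\|\Delta_z^Nu\|_{L^p(X_z)},
\]
where $X_z$ is the set of $x$ for which the segment $[x,x+Nz]$ lies in the interior of $X$. For $0<\sigma<N$, the Besov space $B^\sigma_{p,q}(X)$ consists of those $u\in L^p$ with $r^{-\sigma}\Omega_p(u,r)\in L^q((0,1),dr/r)$. For $2\le p<\infty$ and $0<\sigma'<\sigma$ one has $W^{\sigma,p}\subset B^\sigma_{p,p}\subset B^\sigma_{p,\infty}\subset W^{\sigma',p}$ \cite{Triebel}.

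\begin{mainA}[Theorem \ref{T:regularity}]
Assume (A1)--(A3) and let $(u,v)$ be potentials. Suppose that one of them is Lipschitz, which is automatic if
\begin{equation}\label{product}
\bar h(x,y)=f(x)b(y)\quad\text{for some function }b.
\end{equation}
Then $u$ and $v$ are Lipschitz and belong to $B^{1+(d-2)/p}_{p,\infty}$, up to the boundary, for all $2\le p<\infty$. Their derivatives of any integer order $2\le m<d/2$ belong to weak $L^{(d-2)/(m-1)}$.
\end{mainA}

Condition \eqref{product} holds when $\bar h$ is a constant multiple of $f(x)g(y)$. It also holds for a constant capacity and a uniform source, whatever the target. The next result shows that the exponents above cannot be improved, even under \eqref{product} and in the interior.

\begin{mainB}[Theorem \ref{T:example}]
For every $d\ge3$ there are data satisfying (A1)--(A3) and \eqref{product}, with $s=x\cdot y$ and $X=Y$ a smooth non-convex domain, whose potentials are unique up to an additive constant and satisfy
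\[
\liminf_{r\to0}\,r^{-1-(d-2)/p}\,\Omega_p(u,r)>0\qquad\text{for all }1\le p<\infty .
\]
Moreover, $u$ is not semiconcave, and it fails to be differentiable at each point of a two-dimensional sphere in the interior of $X$.
\end{mainB}

\begin{corollary}[Exact range of regularity]
Consider all problems satisfying (A1)--(A3) and \eqref{product} in a given dimension $d$, and let $2\le p<\infty$ and $\sigma>0$. Their potentials all lie in $W^{\sigma,p}$ if and only if
\[
\sigma<1+\frac{d-2}p .
\]
The largest possible Hausdorff dimension of the set of interior points at which such a potential is not differentiable is two.
\end{corollary}

Only the upper bound on the dimension needs comment. A Lipschitz function is differentiable at the Lebesgue points of its gradient. A function in $W^{\sigma,2}$ has Lebesgue points outside a set of dimension at most $d-2\sigma$ \cite[Chapters 5 and 6]{AH}, and here $\nabla u\in W^{\sigma,2}$ for every $\sigma<d/2-1$.

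We know of no published estimates on the derivatives of these potentials. The nearest results concern transport penalized by the entropy, or by a power $h^q$ with $1<q\le2$. There Gvalani and Koch \cite{GK} and Cheng, Koch and Xiao \cite{CKX} obtain Hessian bounds which are uniform in the penalty. A capacity constraint is formally the case $q=\infty$.

The strategy is as follows. The value $u(x)$ is a quantile: it solves $\mu(x,t)=f(x)$, where $\mu(x,\cdot)$ is the distribution function of $-s(x,\cdot)-v$. The derivative $\partial_t\mu$ is a generalized Radon transform of a measure on the graph of $v$. Such transforms gain derivatives in $L^2$, as is familiar from velocity averaging \cite{GLPS} and the smoothness of projections \cite{PS}. We obtain this gain from a theorem of H\"ormander \cite{Hormander}.

The difficulty is to pass from $\mu$ to $u$, because $\partial_t\mu$ is bounded below but not above. The solution of $t+Mt^3=x_1$, for instance, bends on the scale $M^{-1/2}$, although the equation is polynomial. What is needed is control of the {\em logarithmic} derivative of $\partial_t\mu$. To obtain it, we factor the Radon transform into $d$ positive operators, and after each of them we set aside a part whose derivative is dominated by the function itself. Bobkov \cite{Bobkov} uses convolution factors in a related way to gain moments of a logarithmic derivative. General costs are reduced to two applications of the bilinear case by linearizing on the square-root scale of wave packets \cite{CF}.

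Section \ref{S2} treats the quantile equation. Section \ref{S3} proves the Harnack inequality and deduces that the equation is nearly linear at most points. The regularity theorem follows in Section \ref{S4}, the example is built in Section \ref{S5}, and Section \ref{S6} records what we have not settled.

\section{Potentials as quantiles}\label{S2}

We assume (A1)--(A3) throughout Sections \ref{S2}--\ref{S4}. Fix compact neighbourhoods $X'$ of $X$ and $Y'$ of $Y$ on which the data remain smooth, with $\bar h>0$ and $\det D^2_{xy}s\ne0$. Constants $c,C>0$ may depend on the data and on the Lipschitz constants of the potentials, but not on the scale $r$. Constants $C_d$ depend only on the dimension.

For $v\in L^1(Y)$, $x\in X'$ and $t\in\R$, define
\[
\mu(x,t):=\int_{\{y\in Y:\ s(x,y)+v(y)+t>0\}}\bar h(x,y)\,dy .
\]
This is non-decreasing and left-continuous in $t$. The minimizers of the convex function $t\mapsto\int[s+v+t]_+\bar h\,dy-tf(x)$ are the solutions of
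\begin{equation}\label{quantile}
\mu(x,t)\le f(x)\le\mu(x,t+).
\end{equation}
If $(u,v)$ are potentials, then \eqref{slack} shows that $t=u(x)$ solves \eqref{quantile} for almost every $x\in X$.

\begin{lemma}[Linear growth]\label{L:growth}
Let $v$ be Lipschitz. Then \eqref{quantile} has exactly one solution $t=u(x)$ for each $x\in X$. The function $u$ is Lipschitz, and there is $c_0>0$ such that
\begin{equation}\label{growth}
\pm\big(\mu(x,u(x)\pm t)-f(x)\big)\ge c_0t\qquad\text{for }x\in X,\ 0<t\le1 .
\end{equation}
\end{lemma}

\begin{proof}
By (A2) there is $\delta_0>0$ with $2\delta_0\le f(x)\le\int_Y\bar h(x,y)\,dy-2\delta_0$ on $X$. Hence \eqref{quantile} has a solution $u(x)$, and $|u|\le\max|s+v|$.

If $|\mu(x,t)-f(x)|\le\delta_0$, then $Y_t=\{y\in Y: s(x,y)+v(y)+t>0\}$ and $Y\setminus Y_t$ both have volume at least $c$. By the relative isoperimetric inequality, the perimeter ${\rm Per}(Y_t)$ in the interior of $Y$ is then at least $c$. Since $s(x,\cdot)+v$ is Lipschitz uniformly in $x$, the coarea formula gives
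\[
\mu(x,t_2)-\mu(x,t_1+)\ge c\int_{t_1}^{t_2}{\rm Per}(Y_t)\,dt\qquad(t_1<t_2).
\]
Thus the left side of \eqref{growth} is at least $\min\{\delta_0,ct\}$. This proves \eqref{growth}, and with it uniqueness.

Smoothness of the data gives a constant $L$ such that, for $x,x'\in X$,
\[
\mu(x',t+L|x-x'|)-f(x')\ge\mu(x,t)-f(x)-L|x-x'| .
\]
By \eqref{growth}, the right side is positive for $t=u(x)+2L|x-x'|/c_0$ when $|x-x'|>0$ is small. Hence $u(x')\le u(x)+C|x-x'|$ for such pairs. As $u$ is bounded, it is Lipschitz.
\end{proof}

\begin{lemma}[Lipschitz potentials]\label{L:Lipschitz}
Let $(u,v)$ be potentials. If one of them is Lipschitz, or if \eqref{product} holds, then both are Lipschitz after modification on null sets.
\end{lemma}

\begin{proof}
The first case follows from Lemma \ref{L:growth} and its counterpart with $X$ and $Y$ exchanged. Under \eqref{product} we have $\int b\,dy\ge\eta>1$, so
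\[
\tilde u(x):=\sup\Big\{t:\ \int_{\{s(x,\cdot)+v+t>0\}}b\,dy\le1\Big\}
\]
is finite and solves \eqref{quantile}. It inherits the Lipschitz constant of $s$. Since $I(\tilde u,v)\le I(u,v)$, the pair $(\tilde u,v)$ is also optimal. The first case now shows that $v$ is Lipschitz, and then that $u$ is.
\end{proof}

In the next two sections $v$ is Lipschitz and $u$ is given by Lemma \ref{L:growth}.

\section{A Harnack inequality for the Radon transform}\label{S3}

Call a function $\varphi(y,t)$ on $\R^d\times\R$ {\em admissible} if it is Borel, non-negative, bounded, compactly supported, and Lipschitz in $t$ uniformly in $y$. For $\ell>0$ set
\[
\Rad\varphi(x,t):=\int_{\R^d}\varphi(y,t+x\cdot y)\,dy,\qquad
\|\varphi\|_\ell^2:=\|\varphi\|_{L^2}^2+\ell^2\|\partial_t\varphi\|_{L^2}^2 .
\]
Fix $0\le\chi\in C_c^\infty(-1,1)$ with integral one, and write $\chi_\ell(t)=\ell^{-1}\chi(t/\ell)$.

\begin{lemma}[Harnack inequality with additive error]\label{L:Harnack}
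For admissible $\varphi$ and $\ell>0$ one can write $\Rad\varphi=P+e$, where $P$ and $e$ are non-negative and uniformly Lipschitz in $t$, and
\[
|\partial_tP|\le\frac{C_d}\ell\,\Rad\varphi\quad\text{everywhere},\qquad
\|e\|_\ell\le C_d\,\ell^{d/2}\|\varphi\|_\ell .
\]
\end{lemma}

\begin{proof}
We have $\Rad=R_d\cdots R_1$, where $R_i$ transforms only the $i$th coordinate:
\[
R_i\psi(z,t):=\int_\R\psi(z_1,\dots,z_{i-1},y_i,z_{i+1},\dots,z_d,\,t+z_iy_i)\,dy_i .
\]
Each $R_i$ preserves order and commutes with $\partial_t$. Starting from $e_0=\varphi$, define for $i=1,\dots,d$
\[
\varphi_i=R_ie_{i-1},\quad m_i(z,t)=\min_{|t'-t|\le\ell}\varphi_i(z,t'),\quad
P_i=\chi_\ell*m_i,\quad e_i=\varphi_i-P_i,
\]
with convolution in $t$. Put $O_i(z,t)=\int_{t-2\ell}^{t+2\ell}|\partial_t\varphi_i(z,t')|\,dt'$. Then
\[
0\le\varphi_i(z,t)-m_i(z,t')\le\min\{\varphi_i,O_i\}(z,t)\qquad\text{if }|t-t'|\le\ell .
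\]
Integrate this against $\chi_\ell(t-t')$, and against $\chi_\ell'(t-t')$, which has integral zero. We obtain
\begin{equation}\label{onestep}
0\le e_i\le\min\{\varphi_i,O_i\},\qquad \ell\,|\partial_tP_i|\le\|\chi'\|_{L^1}\min\{\varphi_i,O_i\}.
\end{equation}
In particular $0\le e_i\le\varphi_i\le R_i\cdots R_1\varphi$. By induction, each integral in $y_i$ runs over a fixed bounded interval, and all these functions are bounded and uniformly Lipschitz in $t$. Moreover $e_{i-1}$ has compact support in $(y_i,t)$ when the other variables are fixed.

Let a hat denote the Fourier transform in $t$. Suppressing the other variables, we have $\hat\varphi_i(z_i,\lambda)=\int\exp(\sqrt{-1}\,\lambda z_iy_i)\,\hat e_{i-1}(y_i,\lambda)\,dy_i$. Plancherel's theorem in $t$ and in $z_i$ yields
\[
\|\partial_t\varphi_i\|_{L^2}^2=\frac1{2\pi}\iint\lambda^2|\hat\varphi_i|^2\,dzd\lambda
=\iint|\lambda||\hat e_{i-1}|^2\,dzd\lambda\le\frac\pi\ell\|e_{i-1}\|_\ell^2 .
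\]
Since $\|O_i\|_{L^2}\le4\ell\|\partial_t\varphi_i\|_{L^2}$, it follows from \eqref{onestep} that
\[
\|e_i\|_\ell\le C_d\,\ell\,\|\partial_t\varphi_i\|_{L^2}\le C_d\,\ell^{1/2}\|e_{i-1}\|_\ell .
\]
Thus $e:=e_d$ satisfies the required bound. Finally,
\[
P:=\Rad\varphi-e=\sum_{i=1}^dR_d\cdots R_{i+1}P_i\ge0 .
\]
By \eqref{onestep}, the $t$-derivative of the $i$th term is bounded in absolute value by $C_d\ell^{-1}R_d\cdots R_{i+1}\varphi_i\le C_d\ell^{-1}\Rad\varphi$.
\end{proof}

The construction uses only integrals and minima of continuous functions of $t$. It therefore preserves joint measurability when $\varphi$ depends on a parameter.

We return to the quantile equation. Call $x\in X$ {\em $(\delta,r)$-flat} if there is a number $A\ge c_0/2$ such that
\begin{equation}\label{flat}
|\mu(x,u(x)+t)-f(x)-At|\le\delta Ar\qquad\text{for }|t|\le3r .
\end{equation}
No upper bound on the slope $A$ is required.

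\begin{proposition}[Flatness]\label{P:flat}
For each $\delta>0$ there is a constant $C$ such that, for all sufficiently small $r>0$, every point of $X$ outside a set of measure at most $Cr^{d-2}$ is $(\delta,r)$-flat.
\end{proposition}

\begin{proof}
Let $0<\epsilon\le1/2$, to be chosen in terms of $\delta$ and $d$. In this proof $C$ may depend on $\epsilon$. Put $\tau=\epsilon r$, $\ell=r/\epsilon$ and $\rho=c\sqrt\tau$, and define
\[
\tilde s:=s(x',y')+\nabla_xs(x',y')\cdot(x-x')+\nabla_ys(x',y')\cdot(y-y').
\]
If $c$ and $r$ are small, then for $(x,y)\in X\times Y$ and $|x-x'|,|y-y'|\le\rho$ we have $(x',y')\in X'\times Y'$ and
\begin{equation}\label{Taylor}
|s(x,y)-\tilde s|\le\tau,\qquad\Big|\frac{\bar h(x,y)}{\bar h(x',y')}-1\Big|\le\epsilon .
\end{equation}
For $x'\in X'$ and $x\in\R^d$ we introduce the following substitute for $\partial_t\mu$:
\[
w(x',x,t):=\frac1{|B_\rho|}\int_Y\int_{B_\rho(y)}\bar h(x',y')\,\chi_\tau\big(t+\tilde s+v(y)\big)\,dy'dy .
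\]

{\em Step 1: two applications of the Harnack inequality.} For $y'\in Y'$ the function
\[
\varphi_{y'}(z,t):=|B_\rho|^{-1}1_{B_\rho}(z)1_Y(y'+z)\,\chi_\tau\big(t+v(y'+z)\big)
\]
is admissible, and $\|\varphi_{y'}\|_\ell^2\le C\rho^{-d}r^{-1}$. By Fubini's theorem,
\begin{equation}\label{factor}
w(x',x,t)=\int_{Y'}w_1\big(x',y',\,t+\nabla_xs(x',y')\cdot(x-x')\big)\,dy',
\end{equation}
where
\[
w_1(x',y',t):=\bar h(x',y')\,\Rad\varphi_{y'}\big(\nabla_ys(x',y'),\,t+s(x',y')\big).
\]
The maps $x'\mapsto\nabla_ys(x',y')$ and $y'\mapsto\nabla_xs(x',y')$ have Jacobians bounded away from zero on $X'\times Y'$. By compactness and the inverse function theorem, their fibres have uniformly bounded cardinality. So Lemma \ref{L:Harnack} for $\varphi_{y'}$, followed by a change of variables in $x'$, gives $w_1=P_1+e_1$ with $P_1,e_1\ge0$ and
\[
|\partial_tP_1|\le\frac{C_d}\ell w_1,\qquad
\int_{X'}\int_{Y'}\int_\R\big(e_1^2+\ell^2|\partial_te_1|^2\big)\le Cr^{d-1}\rho^{-d}.
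\]
By the area formula, the contribution of $e_1$ to \eqref{factor} is $\Rad\psi_{x'}(x-x',t)$, where
\[
\psi_{x'}(\xi,t):=\sum_{y'\in Y':\ \nabla_xs(x',y')=\xi}\frac{e_1(x',y',t)}{|\det D^2_{xy}s(x',y')|}.
\]
This function is admissible, and $\int_{X'}\|\psi_{x'}\|_\ell^2\,dx'\le Cr^{d-1}\rho^{-d}$. Apply Lemma \ref{L:Harnack} to it, and note that $\Rad\psi_{x'}(x-x',t)\le w(x',x,t)$. Adding back the contribution of $P_1$, we obtain $w=P+e$ with $e\ge0$ and
\begin{equation}\label{decomposition}
|\partial_tP|\le\frac{C_d}\ell w,\qquad
\int_{X'}\int_{\R^d}\int_\R e^2\,dtdxdx'\le Cr^{2d-1}\rho^{-d}\le Cr^{d-1}|B_\rho| .
\end{equation}
The last inequality holds because $\rho^2$ is comparable to $r$.

{\em Step 2: the exceptional set.} Let $c_1=(\epsilon c_0)^2/32$. By \eqref{decomposition} and Chebyshev's inequality, the points $x\in X$ with
\[
\frac1{|B_\rho|}\int_{B_\rho(x)}\int_\R e(x',x,t)^2\,dtdx'\ge c_1r
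\]
form a set of measure at most $Cr^{d-2}$. Fix any other $x\in X$, and choose $x'\in B_\rho(x)$ with $\int e(x',x,t)^2dt<c_1r$. From now on we display only the variable $t$. On the interval $J=[u(x)-4r,u(x)+4r]$, the Cauchy--Schwarz inequality gives $\int_Je\le\epsilon c_0r/2$.

{\em Step 3: such an $x$ is flat.} By \eqref{Taylor}, the function $t\mapsto\chi_\tau(t+\tilde s+v(y))$ is supported within $2\tau$ of $-s(x,y)-v(y)$. Hence, for $t_1<t_2$,
\begin{equation}\label{compare}
(1-\epsilon)\int_{t_1+2\tau}^{t_2-2\tau}w\le\mu(x,t_2)-\mu(x,t_1)\le(1+\epsilon)\int_{t_1-2\tau}^{t_2+2\tau}w .
\end{equation}
Let $A$ be the mean of $w$ over $J$. Taking $t_1=u(x)-3r$ and $t_2=u(x)+3r$, and using \eqref{growth}, we find $6c_0r\le12Ar$. Thus $A\ge c_0/2$. By \eqref{decomposition}, the oscillation of $P$ on $J$ is at most $C_d\ell^{-1}\int_Jw=8C_d\epsilon A$. Therefore
\[
\int_J|w-A|\le8r\,{\rm osc}_JP+2\int_Je\le C_d\,\epsilon Ar .
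\]
Inserting this in \eqref{compare} gives
\[
|\mu(x,t_2)-\mu(x,t_1)-A(t_2-t_1)|\le C_d\,\epsilon Ar
\]
for all $t_1<t_2$ within $3r$ of $u(x)$. With $t_1=u(x)$ and $t_2\downarrow u(x)$, this and \eqref{quantile} show that $|\mu(x,u(x))-f(x)|\le C_d\epsilon Ar$. So \eqref{flat} holds once $2C_d\epsilon\le\delta$.
\end{proof}

\section{Regularity of potentials}\label{S4}

Choose $\kappa\in C_c^\infty(-1,1)$ with $\int\kappa=1$ and $\int t^j\kappa(t)\,dt=0$ for $1\le j\le d$. Let $H(t)=\int_{-\infty}^t\kappa$. The convolution of $\mu$ in $t$ with $r^{-1}\kappa(t/r)$ is the smooth function
\[
\mu_r(x,t)=\int_YH\Big(\frac{s(x,y)+v(y)+t}r\Big)\bar h(x,y)\,dy .
\]
We shall approximate $u$ by solutions of $\mu_r(x,t)=f(x)$. The change in this equation from one scale to the next is measured by
\[
M_r(x):=\sum_{|\alpha|\le N}r^{|\alpha|}\sup_{t\in\R}\big|\partial_{x,t}^\alpha(\mu_{r/2}-\mu_r)(x,t)\big| .
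\]

\begin{lemma}[Smoothing bound]\label{L:smoothing}
For $0<r\le1$ we have $\|M_r\|_{L^2(X)}\le Cr^{d/2}$.
\end{lemma}

\begin{proof}
H\"ormander's theorem \cite{Hormander} states that if $a\in C_c^\infty(\R^{2d})$ and $\det D^2_{xy}s\ne0$ on the support of $a$, then for all real $\lambda\ne0$,
\begin{equation}\label{Hormander}
\Big\|\int e^{i\lambda s(\cdot,y)}a(\cdot,y)\varphi(y)\,dy\Big\|_{L^2}\le C|\lambda|^{-d/2}\|\varphi\|_{L^2}.
\end{equation}
Let $K(t)=H(2t)-H(t)$. This function lies in $C_c^\infty(\R)$, and $i\lambda\hat K(\lambda)=\hat\kappa(\lambda/2)-\hat\kappa(\lambda)$, so $\hat K(\lambda)=O(|\lambda|^d)$ near zero. For $x\in X$, the quantity $r^{|\alpha|}\partial^\alpha(\mu_{r/2}-\mu_r)$ is a finite sum of terms
\[
r^{|\alpha|-j}\int_YK^{(j)}\Big(\frac{s+v+t}r\Big)a(x,y)\,dy,\qquad0\le j\le|\alpha| .
\]
The amplitudes $a$ are smooth and independent of $r$, and may be taken to have support in $X'\times Y'$. By Fourier inversion, each term is bounded, uniformly in $t$, by
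\[
\int_\R|\lambda|^j|\hat K(\lambda)|\,\Big|\int_Ye^{i\lambda(s+v)/r}a\,dy\Big|\,d\lambda .
\]
Apply Minkowski's inequality and \eqref{Hormander} with $\varphi=e^{i\lambda v/r}1_Y$. The $L^2$ norm in $x$ is then at most $Cr^{d/2}\int|\lambda|^{j-d/2}|\hat K|\,d\lambda$, and this integral converges.
\end{proof}

\begin{lemma}[Solving near a flat point]\label{L:local}
There are $\delta,\nu\in(0,1)$ with the following property. Let $r$ be small, let $x_0$ be $(\delta,r)$-flat, and put $G_\theta=(1-\theta)\mu_r+\theta\mu_{r/2}-f$ for $0\le\theta\le1$. For each $x\in B_{\nu r}(x_0)$, the function $G_\theta(x,\cdot)$ has exactly one zero $z_\theta(x)$ within $r$ of $u(x_0)$. This zero lies within $r/4$ of $u(x_0)$, and for $|\alpha|\le N$,
\begin{equation}\label{local}
|\partial^\alpha(z_\theta-u(x_0))|\le Cr^{1-|\alpha|},\qquad
|\partial^\alpha(z_1-z_0)|\le Cr^{-|\alpha|}M_r .
\end{equation}
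\end{lemma}

\begin{proof}
Let $A$ be the slope in \eqref{flat}, and let $Z=B_{\nu r}(x_0)\times[u(x_0)-r,u(x_0)+r]$. Take $\nu\max|\nabla_xs|\le1$. We first show that
\begin{equation}\label{derivatives}
|\partial^\alpha_{x,t}G_\theta|\le CAr^{1-|\alpha|}\quad\text{on }Z,\qquad1\le|\alpha|\le N+1,
\end{equation}
with $C$ independent of $\delta$, $\nu$ and $A$. Terms in which no derivative falls on $H$ are bounded by $C$, which suffices because $A\ge c_0/2$. In the other terms the integrand is at most $Cr^{-|\alpha|}$, and it vanishes unless $|s(x_0,y)+v(y)+u(x_0)|<3r$. By \eqref{flat}, these $y$ form a set of measure at most $8Ar/\min\bar h$. This proves \eqref{derivatives}.

Convolution with $\kappa$ preserves affine functions. Hence \eqref{flat} gives, for $|t|\le r$,
\[
|G_\theta(x_0,u(x_0)+t)-At|\le C\delta Ar,\qquad|\partial_tG_\theta(x_0,u(x_0)+t)-A|\le C\delta A .
\]
By \eqref{derivatives}, moving the first argument within $B_{\nu r}(x_0)$ adds errors of at most $C\nu Ar$ and $C\nu A$, respectively. For small $\delta$ and $\nu$ we conclude that $\partial_tG_\theta\ge A/2$ on $Z$ and $\pm G_\theta(x,u(x_0)\pm r/4)>0$. This gives the zero $z_\theta$.

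The rescaled function $(x,t)\mapsto(Ar)^{-1}G_\theta(x_0+rx,u(x_0)+rt)$ has bounded derivatives up to order $N+1$, and its $t$-derivative is at least $1/2$. The implicit function theorem yields the first bound in \eqref{local}. It also yields
\[
\partial_\theta z_\theta(x)=-\frac{\mu_{r/2}-\mu_r}{\partial_tG_\theta}\big(x,z_\theta(x)\big).
\]
Apply $\partial_x^\alpha$ to this identity. Each resulting term is a derivative of $\mu_{r/2}-\mu_r$ of some order $j\le|\alpha|$, which is at most $r^{-j}M_r(x)$, times a factor bounded by $CA^{-1}r^{j-|\alpha|}$. Since $A\ge c_0/2$, integration in $\theta$ gives the second bound.
\end{proof}

\begin{theorem}[Regularity of potentials]\label{T:regularity}
Assume (A1)--(A3) and let $(u,v)$ be potentials. Suppose that one of them is Lipschitz, or that \eqref{product} holds. Then both are Lipschitz and lie in $B^{1+(d-2)/p}_{p,\infty}$ for $2\le p<\infty$. For integers $2\le m<d/2$, their $m$th derivatives lie in weak $L^{(d-2)/(m-1)}$.
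\end{theorem}

\begin{proof}
Both potentials are Lipschitz by Lemma \ref{L:Lipschitz}, so by symmetry it suffices to treat $u$. Take $\delta$ and $\nu$ from Lemma \ref{L:local}, and decrease $\nu$ so that $\nu\,{\rm Lip}(u)\le1/4$. Let $r$ range over the sufficiently small powers of two.

Choose a maximal $\nu r/4$-separated subset $\{x_i\}$ of $X$, and let $B_i=B_{\nu r/2}(x_i)$. These balls have bounded overlap. There are functions $0\le\varphi_i\in C_c^\infty(B_i)$ which sum to one on $X$ and satisfy $|\partial^\alpha\varphi_i|\le Cr^{-|\alpha|}$ for $|\alpha|\le N$. Call $B_i$ good if it contains a $(\delta,r)$-flat point. In that case Lemma \ref{L:local}, applied at such a point, provides functions $z^i_\theta$ on $B_i$. Otherwise call $B_i$ bad and set $z_0^i\equiv u(x_i)$. Let $E_r$ be the union of the closures of the bad balls. Since $|B_i\cap X|\ge cr^d$ by (A1), Proposition \ref{P:flat} gives
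\begin{equation}\label{bad}
|E_r|\le Cr^{d-2}.
\end{equation}

Define $U_r=\sum_i\varphi_iz_0^i$. We have $|z_0^i-u|\le r/2$ on $B_i\cap X$ for every $i$. Together with \eqref{local} and $\sum\varphi_i=1$, this shows that in the interior of $X$,
\begin{equation}\label{crude}
|U_r-u|\le r/2,\qquad|\partial^\alpha U_r|\le Cr^{1-|\alpha|}\quad(1\le|\alpha|\le N).
\end{equation}
If $B_i$ is good and $x\in B_i\cap X$, then $z_\theta^i(x)$ is the only zero of $G_\theta(x,\cdot)$ within $r/2$ of $u(x)$. It therefore does not depend on $i$. Hence $U_r=z_0^i$ on $(B_i\cap X)\setminus E_r$. The same argument at the next scale shows that, for $x\notin E_{r/2}$, the value $U_{r/2}(x)$ is a zero of $\mu_{r/2}(x,\cdot)-f(x)$ within $r/4$ of $u(x)$. So $U_{r/2}=z_1^i$ on $(B_i\cap X)\setminus E_{r/2}$.

Put $V_r=U_{r/2}-U_r$. By \eqref{local} and \eqref{crude}, for $|\alpha|\le N$,
\[
r^{|\alpha|}|\partial^\alpha V_r|\le C\min\big\{r,\ M_r+r1_{E_r\cup E_{r/2}}\big\}.
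\]
By Lemma \ref{L:smoothing} and \eqref{bad}, the right side has norm at most $Cr^{d/2}$ in $L^2(X)$. Its norm in $L^\infty$ is at most $Cr$. Consequently
\begin{equation}\label{increments}
\|\partial^\alpha V_r\|_{L^p(X)}\le Cr^{\sigma-|\alpha|},\qquad\sigma:=1+\frac{d-2}p,\quad 2\le p<\infty .
\end{equation}
Summing over finer scales gives $\|u-U_r\|_{L^p}\le Cr^\sigma$. Since $\sigma<N$, summing over coarser scales gives $\|D^NU_r\|_{L^p}\le Cr^{\sigma-N}$. Therefore
\[
\Omega_p(u,r)\le2^N\|u-U_r\|_{L^p}+Cr^N\|D^NU_r\|_{L^p}\le Cr^\sigma,
\]
which is the Besov estimate.

If $2\le m<d/2$, then summing \eqref{increments} with $p=2$ shows that $u\in W^{m,2}$ and $\|D^m(u-U_r)\|_{L^2}\le Cr^{d/2-m}$. Since $|D^mU_r|\le C'r^{1-m}$ by \eqref{crude}, Chebyshev's inequality gives
\[
\big|\{|D^mu|>2C'r^{1-m}\}\big|\le Cr^{d-2m}\,r^{2m-2}=Cr^{d-2}.
\]
This is the weak-type estimate.
\end{proof}

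\section{A conical singularity from smooth data}\label{S5}

Let $k=d-2$, and let $B$ be the closed unit ball of $\R^k$. When $k=1$, radial means even. We first solve a problem on $B\times B$, namely the optimality system of quadratically regularized transport \cite{LMM}. We then lift it to $\R^d$, using the fact that the area of a cap of the two-sphere is linear in its height.

\begin{lemma}[Reduced problem]\label{L:reduced}
There are continuous radial functions $\phi,\psi$ on $B$, a smooth function $\gamma>0$ on $B$, a concentric ball $D\subset B$, and constants $m,c_*>0$ with the following properties. The function $\Phi(\xi,\zeta)=\xi\cdot\zeta-\phi(\xi)+\psi(\zeta)$ is at most $7$ on $B\times B$, is positive on $B\times D$, and satisfies
\begin{equation}\label{reduced}
\int_B[\Phi(\xi,\zeta)]_+\,d\zeta=m,\qquad\int_B[\Phi(\xi,\zeta)]_+\,d\xi=|B|\,\gamma(\zeta).
\end{equation}
Moreover $\phi(\xi)=c_*|\xi|+o(|\xi|)$ as $\xi\to0$.
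\end{lemma}

\begin{proof}
Choose $1/2<a_1<a_2<1$ so that $D=\{|\zeta|\le a_1\}$ satisfies $|B\setminus D|\le|D|/8$. Let $S=\{a_2\le|\zeta|\le1\}$. Fix a smooth radial function $0\le\theta\le1$ which equals one on $D$ and zero on $S$. Let $\mathcal K$ be the set of radial functions on $B$ which vanish at the origin and have Lipschitz constant at most $1/4$. It is a compact convex subset of $C(B)$. We shall find $\phi$ as a fixed point of a map on $\mathcal K$.

For $\phi\in\mathcal K$, set
\[
Q(\zeta,t)=\frac1{|B|}\int_B[\xi\cdot\zeta-\phi(\xi)+t]_+\,d\xi .
\]
Let $\Lambda(t)$ be the mean of $[z_1-t]_+$ over $z\in S^{k-1}$. This function is smooth and positive on $(-1,1)$: it equals $(1-t)/2$ if $k=1$, while $\Lambda''(t)=c(1-t^2)^{(k-3)/2}$ if $k\ge2$. Writing $\phi(a)$ for the value of $\phi$ at radius $a$, we have
\[
Q(\zeta,0)=k\,|\zeta|\int_0^1a^k\,\Lambda\Big(\frac{\phi(a)}{a|\zeta|}\Big)\,da .
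\]
Since $|\phi(a)|\le a/4$, this is smooth and positive for $|\zeta|>1/4$, with no further regularity required of $\phi$. Hence
\[
\gamma:=4\theta+(1-\theta)\,Q(\cdot,0)
\]
is smooth and positive on $B$.

For $\zeta\in B$ we have $t-\frac54\le Q(\zeta,t)\le[t+\frac54]_+$, and so $Q(\cdot,0)\le\gamma\le4$. Also, $Q$ is strictly increasing in $t$ wherever it is positive. The equation $Q(\zeta,\psi(\zeta))=\gamma(\zeta)$ therefore defines a continuous radial function $\psi$, and
\[
0\le\psi\le\tfrac{21}4\ \text{ on }B,\qquad\psi\ge\tfrac{11}4\ \text{ on }D,\qquad\psi=0\ \text{ on }S .
\]
Let $m=\int_B\psi>0$, and define $\tilde\phi(\xi)$ as the unique solution of
\[
\int_B[\xi\cdot\zeta-\tilde\phi(\xi)+\psi(\zeta)]_+\,d\zeta=m .
\]
Then $\tilde\phi$ is radial, vanishes at the origin, and is $1$-Lipschitz because $|\zeta|\le1$. It is convex, since its epigraph is a sublevel set of a convex function of $(\xi,t)$. The bracket is positive for $\zeta\in D$, so
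\[
|D|\,\tilde\phi(\xi)=\int_{B\setminus D}\big([\xi\cdot\zeta-\tilde\phi(\xi)+\psi(\zeta)]_+-\psi(\zeta)\big)\,d\zeta .
\]
The integrand is $2$-Lipschitz in $\xi$. Thus ${\rm Lip}(\tilde\phi)\le2|B\setminus D|/|D|\le1/4$, that is, $\tilde\phi\in\mathcal K$.

If $\phi_n\to\phi$ in $\mathcal K$, strict monotonicity gives $\psi_n\to\psi$ pointwise and boundedly. Then $\tilde\phi_n\to\tilde\phi$ pointwise, and hence uniformly. By Schauder's theorem the map $\phi\mapsto\tilde\phi$ has a fixed point. It satisfies \eqref{reduced} and the stated bounds on $\Phi$.

Finally, $\int_B\Phi\,d\zeta=m-|B|\phi(\xi)$, so $|B|\phi(\xi)=\int_B[-\Phi]_+d\zeta\ge0$. Restricting the integral to $S$, where $\psi=0$, gives
\[
|B|\,\phi(\xi)\ge\int_S[-\xi\cdot\zeta]_+\,d\zeta=c|\xi| .
\]
As $\phi$ is convex and radial, $\phi(\xi)/|\xi|$ has a limit $c_*>0$ at the origin.
\end{proof}

\begin{theorem}[Sharpness]\label{T:example}
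For each $d\ge3$ there are data satisfying (A1)--(A3) and \eqref{product}, with $s=x\cdot y$ and $X=Y$ a tubular neighbourhood of a two-sphere $\Sigma$, for which the following holds. The potentials are unique up to an additive constant, $u$ is not semiconcave and is differentiable at no point of $\Sigma$, and $\Omega_p(u,r)\ge cr^{1+(d-2)/p}$ for $1\le p<\infty$ and all small $r$. The same holds, for other such data, with semiconvex in place of semiconcave.
\end{theorem}

\begin{proof}
{\em The data.} Write $x=(x',x'')\in\R^{d-3}\times\R^3$. For a large constant $R\ge4$, introduce the coordinates
\[
\xi=(x',|x''|-R)\in\R^k,\qquad\omega=x''/|x''|\in S^2,
\]
so that $dx=|x''|^2d\xi d\omega$. Denote the corresponding coordinates of $y$ by $(\zeta,\omega')$. Let $X=Y=\{\xi\in B\}$ and $\Sigma=\{\xi=0\}$. The set $X$ is connected and has smooth boundary. With the functions of Lemma \ref{L:reduced}, define
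\[
u(x)=-\phi(\xi)-R\xi_k,\qquad v(y)=\psi(\zeta)-R\zeta_k-R^2 .
\]
Then
\[
F(x,y):=x\cdot y+u(x)+v(y)=\Phi(\xi,\zeta)-|x''||y''|(1-\omega\cdot\omega').
\]
Let $W=\{F>0\}$. For fixed $x$ and $\zeta$, the directions $\omega'$ with $(x,y)\in W$ form a cap of area $2\pi[\Phi]_+/(|x''||y''|)$. This cap is at most a hemisphere, because $\Phi\le7\le|x''||y''|$. The same holds with $x$ and $y$ exchanged.

Let $e_k$ be the last coordinate vector of $\R^k$. Choose an odd smooth function $\beta$ supported in $D$ with $\int\beta(\zeta)\zeta\,d\zeta=e_k$, and take $R>m\|\beta\|_\infty$. Set
\[
f(x)=\frac{c_f}{|x''|},\qquad b(y)=\frac{R+m\beta(\zeta)}{2\pi m|y''|},\qquad\bar h=f(x)b(y),\qquad h=\bar h1_W,
\]
where $c_f$ makes $f$ a probability density. Since $\Phi>0$ on $B\times D$ and $\psi$ is even, we have $\int[\Phi]_+\beta\,d\zeta=\xi_k$. By \eqref{reduced},
\[
\int_Y1_W\,b\,dy=\frac1{m|x''|}\int_B[\Phi]_+(R+m\beta)\,d\zeta=\frac{R+\xi_k}{|x''|}=1 .
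\]
Thus the first marginal of $h$ is $f$. The second marginal is
\[
g(y):=b(y)\int_X1_W\,f\,dx=\frac{2\pi c_f|B|}{|y''|}\,b(y)\gamma(\zeta),
\]
which is smooth and positive. As $f$ is independent of $\omega$ and the caps are at most hemispheres, $g\le b/2$. Hence $f(x)g(y)\in\Gamma^{\bar h/2}(f,g)$. All the hypotheses hold, and $(u,v)$ are potentials by \eqref{slack}.

{\em Uniqueness.} Let $(u_1,v_1)$ be any potentials. They are continuous by Lemma \ref{L:Lipschitz}. By \eqref{slack}, $x\cdot y+u_1+v_1$ vanishes at every point in the closures of both $\{F>0\}$ and $\{F<0\}$. Fix $\zeta\in D$. For each $y$ with this coordinate, the set $\{F(\cdot,y)=0\}$ meets every sphere $\{\xi={\rm const}\}$ in a circle, across which $F$ changes sign. The circle is centred at $\omega'$, and its angular radius lies in $(0,\pi/2]$ and does not depend on $\omega'$. Therefore $u_1-u$ is constant on $\{F(\cdot,y)=0\}$.

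Any two sufficiently close points of a given sphere lie on such a circle for some $\omega'$. So $u_1-u$ is constant on each sphere. Since $\{F(\cdot,y)=0\}$ meets all the spheres, $u_1-u$ is constant on $X$. By Lemma \ref{L:growth} with $X$ and $Y$ exchanged, $v_1-v$ is the opposite constant.

{\em The singularity.} At $x\in\Sigma$, with $n=(0,\omega)$, we have
\[
u(x+tn)+u(x-tn)-2u(x)=-2c_*|t|+o(t).
\]
So $u$ is not differentiable at $x$, and it is not semiconvex.

Let $e_d$ be the last coordinate vector of $\R^d$. If $x$ has coordinates $(rz,\omega)$ with $|z|\le2$, then the $\xi$-coordinate of $x+jre_d$ is $r(z+j\omega_3e_k)+O(r^2)$ for $0\le j\le N$. Hence, uniformly in $(z,\omega)$ as $r\to0$,
\[
r^{-1}\Delta^N_{re_d}u(x)\longrightarrow-c_*\sum_{j=0}^N(-1)^{N-j}\binom Nj|z+j\omega_3e_k| .
\]
At $z=-e_k$ and $\omega_3=1$ the sum equals $\pm2$, because $|j-1|$ differs from the affine sequence $j-1$ only at $j=0$. Thus $|\Delta^N_{re_d}u|\ge c_*r$ for small $r$ and all $(z,\omega)$ in a fixed open set. The corresponding points $x$ have measure at least $cr^k$. This gives $\Omega_p(u,r)\ge cr^{1+k/p}$.

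{\em Changing the sign.} We use the reflection symmetry of \cite[Lemma 4.1]{KM13}. Note that $-Y=Y$ and $\int b\ge2$. Put
\[
b^*(y)=\frac{b(-y)}{\int b-1},\qquad g^*(y)=\frac{(b-g)(-y)}{\int b-1},\qquad W^*=\{(x,y):(x,-y)\notin W\}.
\]
Then $fb^*1_{W^*}$ has marginals $f$ and $g^*$, and $0<g^*<b^*$ on $Y$. So the data $(f,g^*,fb^*)$ satisfy (A2) and \eqref{product}. Since $x\cdot y-u(x)-v(-y)=-F(x,-y)$, the pair $(-u(x),-v(-y))$ is optimal for these data, and it is unique up to a constant by the argument above. The function $-u$ has the same modulus $\Omega_p$ and the same singular points as $u$, and it is not semiconcave.
\end{proof}

\section{Perspectives}\label{S6}

Several matters are not settled here. We have verified the Lipschitz hypothesis only under \eqref{product}; for other capacities it remains an assumption of Theorem \ref{T:regularity}. For $p<2$ that theorem gives $u\in B^{d/2}_{p,\infty}$, and our example does not decide whether this is optimal. The example also relies on a symmetry whose orbits are two-spheres, so it does not exclude better interior regularity for the quadratic cost on convex domains. Finally, our constants depend on $\bar h$. It would be interesting to find the rate at which they deteriorate in the limit $\bar h\to\infty$ studied in \cite{KMS}, since unconstrained potentials can have kinks along hypersurfaces in every dimension.

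\end{document}
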